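# Power-Law Tails of Round-to-Nearest Errors in a Stochastic Boundary Value Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic rounding error bounds usually depend on the confidence $\zeta$ through a power of $\log\frac1{1-\zeta}$. We determine the dependence that round-to-nearest arithmetic actually produces in the stochastic boundary value problem of Bhola and Duraisamy, with no model for the rounding errors. We assume that the number $M$ of intervals is a large power of two, that matrix entries and pivot updates are rounded once, and that the slope of the coefficient is uniform on the floating-point numbers of a binade below one. If $M^2u\to0$, where $u$ is the unit roundoff, the relative error caused by storing the matrix has typical size $Mu$, standard deviation of order $M^{3/2}u$, and a $1/t$ tail with an explicit constant. For the complete computation with the Thomas algorithm, in precision sufficiently high relative to $M$, the best bound at confidence $\zeta\ge1/2$ has order
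$$u\min\Big\{M^2,\;M^{3/2}\sqrt{\log\tfrac1{1-\zeta}}+\tfrac{M}{1-\zeta}\Big\}.$$
For an analogous random polynomial coefficient of degree $d$, again in high precision, the moments have the size predicted by independent errors (within a factor $M^\varepsilon$) up to order $d(d+1)$ and no further.

**Key words.** floating-point arithmetic, probabilistic rounding error analysis, Thomas algorithm, heavy tails

**MSC codes.** 65G50, 65L10, 60F10, 11L15

## 1. Introduction

Uncertainty quantification runs one solver many times on random parameters, often in reduced precision. Its rounding error is therefore a random variable even when every operation is deterministic, and a large ensemble will sample the tail of that variable. *A reliable error budget requires knowing how the error grows as the requested confidence approaches one.*

Worst-case analysis ignores this distribution. For a second-order boundary value problem on $M$ intervals, it gives a forward error of order $M^2u$ [6].

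Probabilistic analysis obtains smaller bounds from assumptions on the errors. Higham and Mary [7] assume independence and zero mean. Connolly, Higham and Mary [4] need only mean independence, which stochastic rounding supplies. For the one-dimensional Poisson problem, Babuška and Söderlind [1] obtain growth $M^{3/2}u$ from an unbiased model and $M^2u$ from a biased one. Bhola and Duraisamy [2] make the confidence explicit and account for the bias and variance of independent errors. Kahan [8] warned that such models can misjudge the frequency of large errors. The distribution of actual errors on random data has been studied by Voevodin [16] for matrix computations as the word length grows, and by Constantinides et al. [5] for individual expressions.

The last experiment of [2] suggests a question that these works leave open. There, a tridiagonal matrix is built from a coefficient $1+\theta x$ with random $\theta$. All the rounding errors in the matrix and its factorization are thus functions of a single random number. *What is the true confidence dependence when many rounding errors share a few random parameters?*

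In this work, we answer this question in the setting of §2.1, which requires a dyadic mesh, singly rounded entries and pivot updates, and a coefficient with values in $[1,2)$. The contributions are as follows.

1. **The law of the storage error.** For an affine coefficient and $M^2u\to0$, the error caused by rounding the matrix is governed by a tangent series in a modular inverse of the significand of $\theta$. We find its limit law and its $1/t$ tail (Theorem 4.2).

2. **Worst-case errors with polynomial probability.** For a coefficient of degree $d$ and $M^{\max(d,2)}u$ small, the complete computation has error of order $M^2u$ with probability at least $cM^{-d(d+1)/2}$ (Theorem 4.1).

3. **Sharp confidence calibration.** For an affine coefficient in sufficiently high precision, we give an asymptotic formula for the tail of the complete error, and its quantiles up to constants. Discarding the last $\log_2M+O(1)$ bits of $\theta$ removes the power law (Theorem 4.3 and its corollaries).

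4. **A moment threshold.** In sufficiently high precision, square-root cancellation holds, up to $M^\varepsilon$, exactly for the moments of order at most $d(d+1)$ (Theorem 4.6).

The heavy tail is related to the Cauchy laws of Kesten [9] for circle rotations and of Vardi [15] for Dedekind sums. We do not use those theorems, but we use the classical cotangent transform of the sawtooth function [14].

Section 2 specifies the computation, §3 analyzes its two sources of error, §4 proves the main results, and §5 discusses their scope.

*Notation:* We write $e(x)=\exp(2\pi ix)$, $\varphi$ for Euler's function, $\nu(m)$ for the exponent of $2$ in $m$, and $\chi$ for the nontrivial character modulo $4$. For a random variable, $\|Y\|_{L^s}=(\mathbb E|Y|^s)^{1/s}$. Positive constants $c,C$ and implied constants depend only on the integers $d,\kappa$ below, unless stated otherwise.

## 2. Background

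We use binary arithmetic with precision $p$ and $u=2^{-p}$, rounding to nearest with ties to even, and no overflow or underflow. Let $\rho(y)$ be the integer nearest to $y$, with ties to even, minus $y$. The function $\rho$ is odd and $2$-periodic. In a binade with spacing $wu$,
$$\mathrm{fl}(x)-x=wu\,\rho\big(x/(wu)\big),\tag{2.1}$$
where $w=1,2,4$ on $[\frac12,1]$, $[1,2]$, $[2,4]$, respectively.

### 2.1. Stochastic boundary value problem

Fix integers $d,\kappa\ge1$ with $d\,2^{1-\kappa}\le1$, and let $I=[2^{-\kappa},2^{1-\kappa})$. For a constant $f>0$, consider
$$-(av')'=f,\qquad v(0)=v(1)=0,\qquad a(x)=1+\sum_{k=1}^d\theta_kx^k .$$
The $\theta_k$ are independent and uniform on the floating-point numbers in $I$. Thus $\theta_k=2^{1-\kappa}uT_k$, with $T_k$ uniform on the integers in $[2^{p-1},2^p)$, and $1\le a(x)\le1+x$.

Let $h=1/M$, $N=2M$, $n=M-1$, and
$$a_i=a\big((2i-1)/N\big),\qquad b_i=a_i+a_{i+1}.$$
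The symmetric tridiagonal matrix $\mathbf A\in\mathbb R^{n\times n}$ has $\mathbf A_{i,i}=b_i$ and $\mathbf A_{i,i-1}=-a_i$. Solving with right-hand side $fh^2\mathbf 1$ and forming the Riemann sum gives the quantity of interest
$$P=fh^3\,\mathbf 1^T\mathbf A^{-1}\mathbf 1 .$$
For $d=1$ this is the discretization in [2, §5.3]. The slope there is drawn from $(0.1,1.1)$, and $\kappa=1$ covers half of that interval.

The stored matrix $\hat{\mathbf A}$ is formed from $\hat a_i=\mathrm{fl}(a_i)$ and $\hat b_i=\mathrm{fl}(b_i)$. For $d=1$ each entry takes one fused multiply-add. The Thomas algorithm, with a fused pivot update, computes
$$\hat D_1=\hat b_1,\qquad \hat l_i=\mathrm{fl}(\hat a_i/\hat D_{i-1}),\qquad \hat D_i=\mathrm{fl}(\hat b_i-\hat l_i\hat a_i).$$
The corresponding exact quantities for $\mathbf A$ are $l_i$ and $D_i$. The right-hand side is formed with relative error $O(u)$. The substitutions and the Riemann sum are done in floating-point arithmetic and return $\hat P$. We study the *complete error* and the *storage error*,
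$$R=\frac{\hat P}{P}-1,\qquad R_{\rm st}=\frac{\mathbf 1^T\hat{\mathbf A}^{-1}\mathbf 1}{\mathbf 1^T\mathbf A^{-1}\mathbf 1}-1 .$$
The second is what remains if the stored system is solved exactly.

**Assumption 2.1.** Throughout, $M\ge M_0$ is a power of two and $M^{\max(d,2)}u\le c_0$, where $M_0$ is a sufficiently large constant and $c_0$ a sufficiently small one.

Put $q_k=2^\kappa N^k$. By Assumption 2.1, $2q_k$ divides $2^{p-1}$, so $T_k$ is exactly uniform modulo $2q_k$. From (2.1),
$$\hat a_i-a_i=2u\,\rho\Big(\sum_k\frac{T_k(2i-1)^k}{q_k}\Big),\qquad
\hat b_i-b_i=4u\,\rho\Big(\sum_k T_k\frac{(2i-1)^k+(2i+1)^k}{2q_k}\Big).\tag{2.2}$$

### 2.2. Exponential sums and concentration

We use the following published results.

**Lemma 2.2 (Exponential sums).**

(a) (van der Corput [10, Ch. 1].) If $|\phi''|\asymp u$ on an interval of length $O(1/u)$, then $\sum_m e(\phi(m))=O(u^{-1/2})$, where $m$ runs over the integers of the interval.

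(b) (Koksma and Erdős–Turán [10, Ch. 2].) For real $y_1,\dots,y_m$ with $m\le M$,
$$\Big|\sum_{i\le m}\rho(y_i)\Big|\le C+C\sum_{r\le M}\frac1r\Big|\sum_{i\le m}e(ry_i/2)\Big| .$$

(c) (Vinogradov's mean value theorem [3, 17].) Let $\ell=d(d+1)/2$. The system $\sum_{j\le\ell}(x_j^k-y_j^k)=0$, $1\le k\le d$, has $O_\varepsilon(M^{\ell+\varepsilon})$ solutions in $\{1,\dots,M\}^{2\ell}$.

**Lemma 2.3 (Hoeffding and Cramér [12, Chs. III, VIII]).** Let $Y$ be a sum of at most $M$ independent centered variables bounded by $C$, with variance $\Sigma^2\ge cM$. Then $\mathbb P(|Y|>t)\le2\exp(-c't^2/M)$ for all $t\ge0$. As $M\to\infty$, $\mathbb P(|Y|>t)\sim\operatorname{erfc}\big(t/(\sqrt2\,\Sigma)\big)$ uniformly for $0\le t\le\sqrt M\log M$.

## 3. Methodology

We first split the error into a storage term and an elimination term. We then evaluate the first and find the high-precision limit of the second.

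### 3.1. A first-order representation

Define normalized errors by
$$u\delta_i=\hat b_i-\hat a_i-\hat a_{i+1},\qquad u\xi_i=\hat l_i-\hat a_i/\hat D_{i-1},\qquad u\psi_i=\hat D_i-(\hat b_i-\hat l_i\hat a_i).$$
Put $g_1=0$ and $g_i=\psi_i-\hat a_i\xi_i$ for $i\ge2$. Let $V$ solve the differential equation with $f=1$, and let $W=W_\theta=V^2/\int_0^1V$, extended by zero outside $[0,1]$. This weight is smooth on $[0,1]\times\bar I^d$, positive for $0<x<1$, and has double zeros at $x=0,1$. Set
$$X=\sum_{i=1}^n\delta_iW(ih),\qquad Z=\sum_{i=3}^ng_iW(ih),\qquad \omega=\|\mathbf A^{-1/2}(\hat{\mathbf A}-\mathbf A)\mathbf A^{-1/2}\|_2 .$$

**Lemma 3.1 (Error representation).** The computed pivots are positive, $|R|,|R_{\rm st}|,\omega\le CM^2u$, and
$$\frac R{Mu}=-X-Z+O(1+M^3u),\qquad \frac{R_{\rm st}}{Mu}=-X+O\Big(h+\frac{\omega^2}{Mu}\Big).\tag{3.1}$$
Moreover, $|g_i|\le3$ for all $i$. For $5\le i\le M-5$ we have $D_i<2$ and $|g_i|\le1+\hat a_i/2$.

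*Proof.* By induction,
$$D_i=a_{i+1}+E_i,\qquad l_i=E_i/E_{i-1},\qquad E_i=\Big(\sum_{k\le i}a_k^{-1}\Big)^{-1}\in[1/i,\,2/i].\tag{3.2}$$
The computed pivots satisfy $\hat D_i=\hat b_i+ug_i-\hat a_i^2/\hat D_{i-1}$.

We claim that $|\hat D_i-D_i|\le7iu$. This holds for $i=1$. If it holds for $i-1$, then (3.2) gives $\hat D_{i-1}\ge\max(a_i,\hat a_i)$. Hence $|\xi_i|\le\frac12$, $|\psi_i|\le2$ and $|g_i|\le3$. The map $y\mapsto a_i^2/y$ is $1$-Lipschitz for $y\ge a_i$, and replacing $b_i,a_i$ by their stored values costs at most $2u$ each. This proves the claim.

For $5\le i\le M-5$, we have $D_i\le1+(i+\frac12)h+2/i\le2-2h$. The pivot before rounding is then below $2$, so $|\psi_i|\le1$.

The $\hat D_i$ are the exact pivots of $\tilde{\mathbf A}=\hat{\mathbf A}+u\operatorname{diag}(g_i)$, and the $\hat l_i$ are its multipliers up to relative error $O(u)$. The remaining operations only add, multiply and divide positive numbers, and each term passes through $O(M)$ of them. Therefore
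$$\hat P=(1+O(Mu))\,fh^3\,\mathbf 1^T\tilde{\mathbf A}^{-1}\mathbf 1 .$$

For $\mathbf z\in\mathbb R^n$, with $z_0=z_M=0$,
$$\mathbf z^T\mathbf A\mathbf z=\sum_{i=1}^Ma_i(z_i-z_{i-1})^2,\qquad 
\mathbf z^T(\hat{\mathbf A}-\mathbf A)\mathbf z=\sum_{i=1}^M(\hat a_i-a_i)(z_i-z_{i-1})^2+u\sum_{i=1}^n\delta_iz_i^2.\tag{3.3}$$
In particular $\|\mathbf z\|_\infty^2\le M\mathbf z^T\mathbf A\mathbf z$. The entries of $\mathbf A^{-1}$ are thus at most $M$ in modulus, and its $2$- and $\infty$-norms are at most $M^2$.

Let $\mathbf v=h^2\mathbf A^{-1}\mathbf 1$. The grid values of $V$ satisfy the same system with residual $O(h^4)$. It follows that $v_i=V(ih)+O(h^2)$ and
$$v_i^2/\mathbf v^T\mathbf A\mathbf v=M\big(W(ih)+O(h^2)\big).$$

Finally, let $\boldsymbol\Delta$ be $\hat{\mathbf A}-\mathbf A$ or $\tilde{\mathbf A}-\mathbf A$. Then $\|\mathbf A^{-1/2}\boldsymbol\Delta\mathbf A^{-1/2}\|_2\le CM^2u\le\frac12$, and the Neumann series gives
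$$\frac{\mathbf 1^T(\mathbf A+\boldsymbol\Delta)^{-1}\mathbf 1}{\mathbf 1^T\mathbf A^{-1}\mathbf 1}-1=-\frac{\mathbf v^T\boldsymbol\Delta\mathbf v}{\mathbf v^T\mathbf A\mathbf v}+O\big(\|\mathbf A^{-1/2}\boldsymbol\Delta\mathbf A^{-1/2}\|_2^2\big).$$
In (3.3), the sum containing $\hat a_i-a_i$ is at most $u\,\mathbf z^T\mathbf A\mathbf z$ in modulus. Substitution gives (3.1) and the bounds on $R$ and $R_{\rm st}$. ∎

### 3.2. Storage errors for an affine coefficient

In this subsection $d=1$, and we drop the subscripts on $\theta_1,T_1,q_1$. Let $F(j)=(-1)^j\rho(Tj/q)$. By (2.2),
$$\delta_i=2F(2i-1)+4F(2i)+2F(2i+1).\tag{3.4}$$
For $\vartheta\in\bar I$ define
$$S(\vartheta)=4\sum_{j=0}^NF(j)\,W_\vartheta(j/N).$$
Let $\theta_*$ be obtained from $\theta$ by rounding $T$ down to a multiple of $2q$. Then $|\theta-\theta_*|\le8Mu$. Also, $\theta_*$ is independent of $T\bmod2q$, which determines $F$.

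**Lemma 3.2 (Reduction to a sawtooth sum).** We have $X=S(\theta_*)+O(h+M^2u)$ and
$$\mathbb E\,\Big|\frac{R_{\rm st}}{Mu}+S(\theta_*)\Big|\le C(h+M^2u).$$

*Proof.* The first assertion follows from (3.4) and the smoothness of $W$. By (3.1), it remains to prove $\mathbb E\,\omega^2\le CM^3u^2$.

The function $F$ is odd and $2q$-periodic, so $F(j)=\sum_r\hat F(r)e(rj/2q)$, summed over nonzero residues modulo $2q$. Multiplying $T$ by an odd integer $m$ preserves its law modulo $2q$ and replaces $F(j)$ by $F(mj)$. Hence $\mathbb E|\hat F(r)|^2$ depends only on $\gcd(r,2q)$. There are $q/\gcd(r,2q)$ residues with that gcd, so Parseval's identity gives
$$\mathbb E|\hat F(r)|^2\le\gcd(r,2q)/q .$$
Let $F^\sharp$ be periodic with mean zero and $F^\sharp(j)-F^\sharp(j-1)=F(j)$. Then
$$\mathbb E\sum_{j\bmod 2q}F^\sharp(j)^2\le Cq\sum_{r=1}^q\frac{q^2}{r^2}\cdot\frac{\gcd(r,2q)}q\le Cq^2 .$$

By (3.4), $\delta_i=\Gamma_{i+1}-\Gamma_i$ with $\Gamma_i=2F^\sharp(2i-1)+2F^\sharp(2i-2)$. Summation by parts yields
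$$\Big|\sum_i\delta_iz_i^2\Big|=\Big|\sum_{i=1}^M\Gamma_i(z_i^2-z_{i-1}^2)\Big|\le2\sqrt M\,\|\Gamma\|_2\,\mathbf z^T\mathbf A\mathbf z .$$
Thus $\omega\le u+2u\sqrt M\|\Gamma\|_2$ by (3.3), and $\mathbb E\|\Gamma\|_2^2\le CM^2$. ∎

For a fixed weight $W=W_\vartheta$, define
$$B(\lambda)=\int_0^1W(x)\sin(2\pi\lambda x)\,dx,\qquad J(\lambda)=\int_0^1W(x)\operatorname{sgn}\sin(2\pi\lambda x)\,dx=\frac4\pi\sum_{k\ge1\text{ odd}}\frac{B(k\lambda)}k .$$
Three integrations by parts give $B(\lambda)=O(\lambda^{-3})$, and hence $J(\lambda)=O(\lambda^{-3})$. Also put
$$\Phi_\lambda(y)=4\lambda\sum_{r\ge1}(-1)^{r+1}B(\lambda r)\tan(\pi ry),\qquad \Xi_\lambda=2\sum_{m\ge1}\chi(m)\,W\Big(\frac m{2\lambda}\Big),$$
where the tangent is read as zero at its poles. Since $W$ has bounded variation, $\Xi_\lambda=O(1)$ uniformly in $\lambda$.

**Lemma 3.3 (Tangent formula).** Write $T/q=\tau/Q$ in lowest terms and let $\lambda=N/Q$. If $Q\ge4$ and $\tau\bar\tau\equiv1\pmod Q$, then
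$$S(\vartheta)=\Phi_\lambda(\bar\tau/Q)-\chi(\bar\tau)\,\Xi_\lambda .$$
If $Q\le2$, then $S(\vartheta)=O(1)$.

*Proof.* For $Q=1$ we have $F=0$, and for $Q=2$ we have $F(j)=\chi(\tau j)/2$. Suppose $Q\ge4$. Ties occur at $j=mQ/2$ with $m$ odd, where $F(j)=-\chi(\tau m)/2$. They contribute $-\chi(\bar\tau)\Xi_\lambda$.

Let $F_0$ equal zero at the ties and $F$ elsewhere. It is odd and $Q$-periodic, so $F_0(j)=\sum_{r\bmod Q}\beta_r\sin(2\pi rj/Q)$. Substituting $j\equiv\bar\tau k$ in the formula for the coefficients gives
$$\beta_r=-\frac1{Q^2}\sum_{|k|<Q/2}k\sin\frac{2\pi k(r\bar\tau+Q/2)}Q=\frac{(-1)^{r+1}}{2Q}\tan\frac{\pi r\bar\tau}Q .$$
Here we used
$$\sum_{|k|<Q/2}k\sin(2\pi km/Q)=(-1)^{m+1}\frac Q2\cot(\pi m/Q)\qquad(Q\nmid m),$$
which follows by differentiating the Dirichlet kernel. The sum vanishes when $Q\mid m$. Poisson summation now gives
$$4\sum_jF_0(j)W(j/N)=4N\sum_{r\in\mathbb Z}\beta_rB(\lambda r)=\Phi_\lambda(\bar\tau/Q).\qquad∎$$

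The poles of $\Phi_\lambda$ determine the tail. Define
$$K(\vartheta)=2^{-\kappa}\sum_{\nu\ge0}\sum_{m\ge1}\frac{\varphi(2m)}m\,\big|J(2^{\nu-\kappa}m)\big| .\tag{3.5}$$
The series converges uniformly, so $K$ is continuous on $\bar I$. It is positive because $J(2^{-\kappa})=\int_0^1W$.

**Lemma 3.4 (Tail of the sawtooth sum).** Uniformly in $\vartheta\in\bar I$:

(a) $\mathbb P(|S(\vartheta)|>t)\le C/t$ for all $t>0$;

(b) $t\,\mathbb P(|S(\vartheta)|>t)\to K(\vartheta)$ as $t\to\infty$ and $t/M\to0$.

*Proof.* Condition on $\nu(T)=\nu$, where $Q=q/2^\nu\ge4$. This event has probability $2^{-\nu-1}$. On it, $\lambda=2^{\nu-\kappa}$, and $y=\bar\tau/Q$ is uniform on the odd multiples of $1/Q$ modulo $1$.

For each $r$, the point $ry$ is uniform on the reduced fractions with denominator $Q'=Q/\gcd(r,Q)$. If $Q'\le2$, the tangent is zero by convention. Otherwise $ry-\frac12$ is an odd multiple of $1/Q'$, and counting these gives
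$$\mathbb P(|\tan\pi ry|>t)\le4/(\pi t).$$
If $\mathbb P(|Y_r|>t)\le\alpha_r/t$ for all $t$, a union bound with thresholds proportional to $\sqrt{\alpha_r}$ gives $\mathbb P(\sum|Y_r|>t)\le(\sum\sqrt{\alpha_r})^2/t$. Let $\Phi_{\lambda,L}$ be the sum of the terms of $\Phi_\lambda$ with $r<L$. Taking $\alpha_r=C\lambda^{-2}r^{-3}$ yields
$$\mathbb P\big(|\Phi_\lambda(y)-\Phi_{\lambda,L}(y)|>t\big)\le\frac C{Lt}\qquad(L\ge1),\tag{3.6}$$
uniformly in $\nu$. The case $L=1$ and Lemma 3.3 prove (a).

For (b), first fix $\nu$ and $L$. The possible poles of $\Phi_{\lambda,L}$ modulo $1$ are the reduced fractions with denominator $2m$, where $m<L$. There are $\varphi(2m)$ of these for each $m$. Only the terms $r=km$ with $k$ odd are singular at such a point, so the residue has modulus
$$\gamma_{m,L}=\frac{4\lambda}{\pi m}\Big|\sum_{k\text{ odd},\ km<L}\frac{B(\lambda km)}k\Big| .$$
Near each such point the regular part is bounded uniformly in $\vartheta$, and away from them so is $\Phi_{\lambda,L}$. Apart from the poles themselves, the set $\{|\Phi_{\lambda,L}|>t\}$ therefore lies between two unions of intervals with half-lengths $\gamma_{m,L}/(t\pm C_{L,\nu})$.

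The probability that $y$ lies in an interval differs from its length by $O(1/Q)=o(1/t)$. Hence
$$t\,\mathbb P(|\Phi_{\lambda,L}(y)|>t)\longrightarrow2\sum_m\varphi(2m)\gamma_{m,L}.$$
As $L\to\infty$, the right side tends uniformly to $2\lambda\sum_m\frac{\varphi(2m)}m|J(\lambda m)|$. Apply (3.6) at level $\varepsilon t$, and let $L\to\infty$ and then $\varepsilon\to0$. This gives the same limit for $S(\vartheta)$ conditionally on $\nu$, since $\Xi_\lambda=O(1)$.

Finally, sum with the weights $2^{-\nu-1}$. The bound (3.6) justifies dominated convergence, and the result is (3.5). ∎

### 3.3. Elimination errors in high precision

The next lemma uses the long-word limit of Voevodin [16]. Here the matrix has only $d$ free parameters, so independence of the errors must come from linear independence of the exact multipliers and pivots as functions of those parameters.

**Lemma 3.5 (Limit of the elimination errors).** Fix $d$ and $M$, and condition on any residue class of $(T_1,\dots,T_d)$ modulo $16q_d$. As $p\to\infty$, the pair $(\theta,Z)$ converges in distribution to $(\vartheta,Z^*)$, where
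$$Z^*=\sum_{i=3}^n(w_iU_i-a_iU_i')\,W(ih).$$
Here $\vartheta$ is uniform on $I^d$, the $U_i,U_i'$ are uniform on $[-\frac12,\frac12]$, and all are independent. The coefficients are evaluated at $\vartheta$, with $w_i=2$ if $D_i<2$ and $w_i=4$ otherwise.

*Proof.* Let $\mathcal F$ consist of the rational functions $l_2,l_3,D_3,\dots,l_n,D_n$ of $\theta$, together with $D_2$ if $d\ge2$.

*Step 1: every nontrivial integer combination $\Psi$ of $\mathcal F$ has $\partial_{\theta_1}^2\Psi\not\equiv0$.* Since $D_i=b_i-a_il_i$, the function $\Psi$ is an affine function plus $\sum_{i\ge2}(\alpha_i-\beta_ia_i)l_i$, where $\alpha_i,\beta_i$ are the coefficients of $l_i,D_i$. Suppose that $\Psi$ is affine in $\theta_1$. Set the other parameters to zero and let $z=M/\theta_1-\frac12$. By (3.2),
$$l_i=H_{i-1}(z)/H_i(z),\qquad H_i(z)=\sum_{k\le i}\frac1{z+k}.$$
The function $H_i$ has exactly $i-1$ zeros, one in each interval $(-k-1,-k)$ with $1\le k<i$. If $j<i$, then $H_i-H_j>0$ at every zero of $H_j$. So the zero sets are disjoint, and each zero of $H_i$ is a pole of $l_i$ and of no other multiplier.

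Consequently $\alpha_i-\beta_ia_i$ vanishes at $i-1$ distinct values of $\theta_1$. This forces $\alpha_i=\beta_i=0$ for $i\ge3$. If $d=1$, then $\beta_2=0$ by definition, and $\alpha_2=0$ follows.

If $d\ge2$, restore $\theta_2$. At the pole of $l_2=a_2/(a_1+a_2)$ we have $a_2=-\frac12+\frac32\theta_2/N^2$. The numerator $(\alpha_2-\beta_2a_2)a_2$ must vanish there for every $\theta_2$, so $\alpha_2=\beta_2=0$.

*Step 2: the phases $\phi(\theta)/u \bmod 16$, $\phi\in\mathcal F$, become independent, uniform and independent of $\theta$.* Let $\Psi$ be as in Step 1. Up to arbitrarily small measure, any box in $I^d$ is a finite union of closed boxes on which $\partial_{\theta_1}^2\Psi\ne0$. On each of them, sum $e(\Psi/16u)$ over $T_1$ in its residue class, with the other parameters fixed. The phase has second derivative of order $u$ in the summation index. By Lemma 2.2(a), the sum is $O(u^{-1/2})=o(1/u)$, with a constant depending on $M$, $\Psi$ and the box. Weyl's criterion gives the claim.

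*Step 3: passage to the computed quantities.* By (3.2), $\frac12<l_i<1$ and $1<D_i<4$. For $i\ge2$, the set $\{D_i=2\}$ is null, because $D_i$ is rational and equals $1+1/i$ at $\theta=0$.

By (2.2), $a_i^\circ=(\hat a_i-a_i)/u$ and $b_i^\circ=(\hat b_i-b_i)/u$ are constant on the residue class. Let $x_i=(\hat D_i-D_i)/u$, which is bounded for fixed $M$. With probability tending to one, (2.1) and Taylor expansion give
$$\xi_i=\rho\Big(\frac{l_i}u+\frac{a_i^\circ-l_ix_{i-1}}{D_{i-1}}+o(1)\Big),\qquad
\psi_i=w_i\,\rho\Big(\frac{D_i/u+y_i+o(1)}{w_i}\Big),\qquad x_i=y_i+\psi_i+o(1),$$
where $x_1=b_1^\circ$ and $y_i=b_i^\circ-2l_ia_i^\circ+l_i^2x_{i-1}-a_i\xi_i$.

Consider this recursion with the $o(1)$ terms removed and the phases replaced by their limits. With one exception, each argument of $\rho$ is a new uniform phase plus a function of $\vartheta$ and the earlier phases. The resulting value of $\rho$ is then uniform and independent of everything before it.

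The exception is $\psi_2$ when $d=1$. In that case $D_2=b_2-\frac34a_2+\frac12l_2$, and $(b_2-\frac34a_2)/u$ is constant modulo $8$ on the residue class. The argument of $\rho$ is thus a piecewise affine function of the phase of $l_2$, with slope $(\frac12+a_2)/w_2\ne0$.

In all cases, the arguments avoid the discontinuities of $\rho$ almost surely. The continuous mapping theorem, applied successively in $i$, completes the proof. ∎

Given $\vartheta$, the variable $Z^*$ is centered and its law does not depend on the residue class. By Lemma 3.1, $w_i=2$ for all but $O(1)$ indices, so
$$\operatorname{Var}(Z^*\mid\vartheta)=M\sigma(\vartheta)^2+O(1),\qquad \sigma(\vartheta)^2=\frac1{12}\int_0^1(4+a^2)W^2\,dx .\tag{3.7}$$

## 4. Uncertainty due to floating-point arithmetic in the boundary value problem

### 4.1. Worst-case errors

We begin with a result for the complete computation that needs no high-precision limit.

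**Theorem 4.1 (Resonant inputs).** Under Assumption 2.1, suppose that $T_1\equiv q_1/2+1\pmod{q_1}$ and that $T_k\equiv0\pmod{q_k}$ for $k\ge2$. Then $R\ge cM^2u$ and $R_{\rm st}\ge cM^2u$. In particular,
$$\mathbb P(R\ge cM^2u)\ge cM^{-d(d+1)/2}.$$

*Proof.* For $0<j<N$ we have $0<j/q_1<\frac12$. So $\rho(T_1j/q_1)$ equals $-j/q_1$ for even $j$ and $\frac12-j/q_1$ for odd $j$. No tie occurs, and the other parameters add integers to the arguments in (2.2). Hence $\delta_i=-2$ for every $i$.

Since $\hat a_i\le1+ih$, Lemma 3.1 gives
$$\delta_i+g_i\le-1+\hat a_i/2\le-(1-ih)/2\qquad(5\le i\le M-5).$$
Therefore $-X\ge cM$ and $-X-Z\ge cM$. The remainders in (3.1) are $O(1+c_0M)$ and can be absorbed. The congruences hold with probability $\prod_kq_k^{-1}$. ∎

It follows that no bound $Cu M^{2-\alpha}\log^\beta\frac2{1-\zeta}$ with fixed $\alpha,\beta>0$ holds at all confidence levels throughout this range.

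### 4.2. Storage error

For $d=1$, let $\bar K$ be the average of (3.5) over $I$.

**Theorem 4.2 (Law of the storage error).** Let $d=1$, $M\to\infty$ and $M^2u\to0$.

(a) $R_{\rm st}/(Mu)$ converges in distribution to $-\Phi_\lambda(Y)+\varsigma\,\Xi_\lambda$, with weight $W_\vartheta$. Here $\vartheta,Y,\varsigma,\lambda$ are independent. The first three are uniform on $I$, $[0,1]$ and $\{\pm1\}$, and $\mathbb P(\lambda=2^{\nu-\kappa})=2^{-\nu-1}$ for $\nu\ge0$.

(b) If also $t\to\infty$ and $t/M\to0$, then $\mathbb P(|R_{\rm st}|>tMu)\sim\bar K/t$.

(c) $\mathbb ER_{\rm st}=o(Mu)$ and $\operatorname{Var}R_{\rm st}\asymp M^3u^2$.

*Proof.* By Lemma 3.2 and Markov's inequality,
$$\mathbb P\big(|R_{\rm st}/(Mu)+S(\theta_*)|>t\big)=o(1)/t\quad\text{uniformly in }t>0.\tag{4.1}$$
The variable $\theta_*$ is independent of $F$ and becomes uniform on $I$.

For fixed $\nu$, the pair $(\bar\tau/Q\bmod1,\chi(\bar\tau))$ converges to $(Y,\varsigma)$. Each $\Phi_{\lambda,L}$ is continuous almost everywhere, and (3.6) holds for $Y$ as well. Lemma 3.3 therefore gives (a). Part (b) follows from Lemma 3.4(b) and from (4.1) at level $\varepsilon t$.

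Negating $T$ modulo $2q$ negates $F$. So $\mathbb ES(\theta_*)=0$, and Lemma 3.2 gives the estimate for the mean. By Lemma 3.4(a) and (4.1), $\mathbb P(|R_{\rm st}|>tMu)\le C/t$, and this probability vanishes for $t>CM$. Integration gives $\mathbb ER_{\rm st}^2\le CM^3u^2$. Theorem 4.1 gives the matching lower bound. ∎

The storage error thus has negligible bias, and its variance has the order that independent errors would give. Nevertheless, a typical sample is smaller than the standard deviation by a factor of order $\sqrt M$. The first two moments do not reveal the shape of this distribution.

### 4.3. Confidence-calibrated bounds for the complete computation

For $d=1$, define
$$G_\vartheta(t)=\operatorname{erfc}\frac t{\sigma(\vartheta)\sqrt{2M}},\qquad 
\Lambda(t)=\frac1{|I|}\int_IG_\vartheta(t)\,d\vartheta+\frac{\bar K}{t+\sqrt M}.$$
A sum of a Gaussian term and a power term is familiar from large deviations of heavy-tailed sums [11]. Here it arises although every individual error is $O(u)$.

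**Theorem 4.3 (Tail of the complete error).** Let $d=1$. There is a function $p_0$ such that, if $M\to\infty$, $p\ge p_0(M)$ and $0\le t=o(M)$, then
$$\mathbb P(|R|>tMu)=(1+o(1))\,\Lambda(t).$$

*Proof.* For fixed $M$, Lemma 3.5 shows that $S(\theta_*)+Z$ converges in distribution to $S+Z^*$, where $S=S(\vartheta)$. The two summands are independent given $\vartheta$, and their sum has a continuous law. Choose $p_0(M)$ so that, for $p\ge p_0(M)$, we have $M^3u\le1$ and the two distribution functions differ by at most $M^{-2}$.

By Lemmas 3.1 and 3.2, $R/(Mu)=-S(\theta_*)-Z+O(1)$. Also $\Lambda(t)\ge c/M$. Treating $t\le\sqrt M\log M$ and larger $t$ separately gives
$$G_\vartheta\big(t+O(M^{1/4})\big)=(1+o(1))\,G_\vartheta(t)+O(M^{-2}).$$
The $O(1)$ shift is therefore harmless. It suffices to show, conditionally on $\vartheta$ and uniformly in it, that
$$\mathbb P(|S+Z^*|>t)\sim G(t)+\frac{K}{t+\sqrt M},\qquad G=G_\vartheta,\quad K=K(\vartheta).\tag{4.2}$$

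By Lemma 2.3 and (3.7), $\mathbb P(|Z^*|>t)=(1+o(1))G(t)+O(M^{-2})$ uniformly in $t\ge0$. By Lemma 3.4(a), $\mathbb P(|S|>M^{1/4})\le CM^{-1/4}$. These facts prove (4.2) when $t=O(\sqrt M)$. Passing to subsequences, we may now assume $t/\sqrt M\to\infty$.

Fix $0<\varepsilon<1/12$, and split the event $\{|S+Z^*|>t\}$ into four parts.

- The part with $|S|\le M^{1/4}$ has probability at most $(1+o(1))G(t)+O(M^{-2})$.
- The part with $M^{1/4}<|S|\le\varepsilon t$ requires $|Z^*|>(1-\varepsilon)t$. Eventually
$$G((1-\varepsilon)t)\le G(t)^{1-3\varepsilon}\le M^{3\varepsilon}\big(G(t)+1/M\big).$$
By independence, this part has probability $O(M^{3\varepsilon-1/4})(G(t)+1/M)$.
- The part with $\varepsilon t<|S|\le(1-\varepsilon)t$ has probability at most $\frac C{\varepsilon t}\,\mathbb P(|Z^*|>\varepsilon t)=o(1/t)$.
- The part with $|S|>(1-\varepsilon)t$ has probability at most $(K+o(1))/((1-\varepsilon)t)$, by Lemma 3.4(b).

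Conversely, the event contains the disjoint events
$$\{|S|\le M^{1/4},\ |Z^*|>t+M^{1/4}\}\quad\text{and}\quad\{|S|>(1+\varepsilon)t,\ |Z^*|\le\varepsilon t\}.$$
Their probabilities are $(1+o(1))G(t)+O(M^{-2})$ and $(K+o(1))/((1+\varepsilon)t)$. Letting $\varepsilon\to0$ proves (4.2). ∎

Let $\gamma(\zeta)$ be the smallest number for which $|R|\le\gamma(\zeta)$ holds with probability at least $\zeta$.

**Corollary 4.4 (Optimal confidence dependence).** For $d=1$, $M$ sufficiently large and $p\ge p_0(M)$, uniformly in $\frac12\le\zeta<1$,
$$\gamma(\zeta)\asymp u\min\Big\{M^2,\;M^{3/2}\sqrt{\log\tfrac1{1-\zeta}}+\frac M{1-\zeta}\Big\}.$$

*Proof.* There is $c_1>0$ such that, for large $M$ and $0\le t\le c_1M$,
$$\tfrac34\Lambda(t)\le\mathbb P(|R|>tMu)\le2\Lambda(t).$$
Otherwise a sequence with $t/M\to0$ would contradict Theorem 4.3.

Put $\eta=1-\zeta$ and $t_\eta=\sqrt{M\log(1/\eta)}+1/\eta$. The function $\Lambda$ is decreasing. Since $\sigma$ is bounded above and below, its definition gives $\Lambda(Ct_\eta)\le\eta/2$ and $\Lambda(ct_\eta)\ge3\eta/2$ for suitable constants.

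Taking $t=\min(ct_\eta,c_1M)$ gives the lower bound. If $Ct_\eta\le c_1M$, taking $t=Ct_\eta$ gives the upper bound. Otherwise it follows from $|R|\le CM^2u$. ∎

The power law dominates once $1-\zeta$ is well below $(M\log M)^{-1/2}$. It can be removed by perturbing the input so that the matrix is stored exactly, much as one chooses an exactly representable step in numerical differentiation [13, §5.7].

**Corollary 4.5 (Discarding input bits).** Let $d=1$. Run the computation with $\theta_*$, that is, with the last $\log_2M+\kappa+2$ bits of $\theta$ set to zero. Let $R_*$ be the relative error with respect to the exact value $P$ at the original $\theta$. Then, for all $M\ge M_0$ and $t\ge0$,
$$\limsup_{p\to\infty}\mathbb P(|R_*|>tMu)\le2\exp(-ct^2/M).$$

*Proof.* Replacing $\theta$ by $\theta_*$ changes the quadratic form of $\mathbf A$, and hence $P$, by a factor $1+O(Mu)$. The law of $\theta_*$ is that of $\theta$ conditioned on $2q\mid T$, in which case $X=0$. Thus $R_*/(Mu)=-Z+O(1)$ for large $p$. Apply Lemmas 3.5 and 2.3, and decrease $c$ to absorb the $O(1)$ term. ∎

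### 4.4. Polynomial coefficients

To first order, independent centered errors would give $\|R\|_{L^s}=O_s(M^{3/2}u)$ for every $s$. The last theorem shows how many of these moments $d$ random parameters reproduce.

**Theorem 4.6 (Moment threshold).** Fix $d\ge1$, $s\ge2$ and $\varepsilon>0$, and let
$$\mu=\max\Big\{\frac32,\;2-\frac{d(d+1)}{2s}\Big\}.$$
For $M\ge M_0$ and $p$ sufficiently large in terms of $M$ and $s$,
$$c\,M^\mu u\le\|R\|_{L^s}\le C_{s,\varepsilon}\,M^{\mu+\varepsilon}u .$$
In particular, the exponent is $3/2$ if and only if $s\le d(d+1)$.

*Proof.* For large $p$, $R/(Mu)=-X-Z+O(1)$. For fixed $M$, both $X$ and $Z$ are bounded, and $X$ is a continuous function of $\theta$ on each residue class. Lemma 3.5 thus gives convergence of their joint moments.

Given $\vartheta$ and the residue class, $Z^*$ is centered and has variance of order $M$. Together with Lemma 2.3, this gives, for large $p$,
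$$\|X+Z\|_{L^2}\ge c\sqrt M,\qquad \|Z\|_{L^s}\le C_s\sqrt M .$$
The first estimate and Theorem 4.1 prove the lower bound.

It remains to bound $X$. By (2.2), it is a fixed linear combination of three sums $\sum_{i\le n}W(ih)\rho(y_i)$, where $y_i=\sum_kT_k\pi_k(i)/q_k$. In each sum, $\pi_k$ is an integer polynomial of degree exactly $k$, and $0\le\pi_k(i)\le N^k$. Summation by parts gives
$$\Big|\sum_{i\le n}W(ih)\rho(y_i)\Big|\le Ch\sum_{m\le n}\Big|\sum_{i\le m}\rho(y_i)\Big| .\tag{4.3}$$

Let $\ell=d(d+1)/2$. By orthogonality, $\mathbb E\big|\sum_{i\le m}e(ry_i/2)\big|^{2\ell}$ counts the tuples in $\{1,\dots,m\}^{2\ell}$ with
$$r\sum_{j\le\ell}\big(\pi_k(i_j)-\pi_k(i_j')\big)\equiv0\pmod{2q_k},\qquad1\le k\le d .$$
The $k$th sum has modulus at most $\ell N^k$, so it has at most $C2^{\nu(r)}$ admissible values. By the Cauchy–Schwarz inequality, any prescribed vector of values is attained at most as often as the zero vector. Since $\deg\pi_k=k$, the homogeneous system is equivalent to that of Lemma 2.2(c). Therefore
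$$\Big\|\sum_{i\le m}e(ry_i/2)\Big\|_{L^{2\ell}}\le C_\varepsilon\,2^{\nu(r)/(d+1)}M^{1/2+\varepsilon/2}.$$

We have $\sum_{r\le M}2^{\nu(r)/2}/r\le C\log M$. Lemma 2.2(b) and (4.3) now give $\|X\|_{L^{2\ell}}\le C_\varepsilon M^{1/2+\varepsilon}$, which covers $s\le2\ell$. For $s>2\ell$, interpolation with $|X|\le CM$ gives $\|X\|_{L^s}\le C_{s,\varepsilon}M^{1-\ell/s+\varepsilon}$. ∎

## 5. Concluding remarks

In the setting of §2.1 with an affine coefficient, the two sources of rounding error behave differently. In high precision, the elimination errors from the third row on are asymptotically independent and uniform on their rounding cells, and they produce the Gaussian center of the distribution. The storage errors depend on only about $\log_2M$ input bits, and they produce a $1/t$ tail. This does not contradict the concentration theorems of [2, 4, 7], whose hypotheses the storage errors do not satisfy. It does show that bias and variance alone cannot justify a logarithmic confidence factor for this computation.

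Theorems 4.1 and 4.2 hold in explicit polynomial ranges of $M$ and $u$. The results of §§4.3–4.4 rely on Lemma 3.5, for which we prove no rate. They describe the first-order error and are not guarantees for a particular format such as half precision. We have not treated general $M$, unfused evaluation, or slopes above one, for which the coefficient crosses a binade boundary.
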